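# Absolutely Expedient Modules of Learning Automata: An Exponential Gap in Small-Step Speed Between Sizes Two and Three

Claude

*Autonomous unpublished manuscript*

***Abstract*— Modules of learning automata are considered whose only state is the shared action probability vector and whose update is absolutely expedient. An algorithm is proposed for modules of three automata. With a polynomially small learning parameter, a team of such modules reaches an approximate equilibrium of any common payoff game in polynomially many iterations, with high probability. A unimodal game of $N$ players is exhibited in which the differential equation associated with any such modules of size one or two takes time exponential in $N$. In the small-step limit, three is therefore the least module size that permits polynomial speed. In the same game the parallel reward-inaction algorithm takes $\exp(\Omega(N/\log^2N))$ iterations with probability at least $1/3$, whatever its module size and learning parameter. For two actions, three automata are also shown to approximate any Lipschitz payoff-improving dynamics, away from the boundary and up to a change of time scale.**

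## I. Introduction

A learning automaton (LA) selects actions from a probability vector and revises that vector using the random payoffs it receives [2]. A central design requirement is *absolute expediency*: in every stationary environment, each revision should improve the expected payoff on the average [3], [4]. The linear reward-inaction ($L_{R-I}$) algorithm is the standard example, and teams using it are a basic model of decentralized optimization [5]. Slow convergence is the main drawback of these algorithms.

Thathachar and Arvind [1] addressed this drawback with *modules*. The $n$ members of a module share one probability vector and play simultaneously, and their updates are averaged. Averaging lowers the noise, so the learning parameter can be raised about $n$-fold at the same accuracy. It leaves the trajectories of the associated ordinary differential equation (ODE) as they were, and the gain ends when the learning parameter reaches its ceiling [1, Remark 5]. Simultaneous plays can, however, be combined in other ways. This raises the question of whether a module can be faster than every single automaton by much more than its size, while remaining absolutely expedient and storing nothing besides its action probabilities.

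With speed measured through the associated ODE, as in [1], this paper shows that the gain can be exponential, and that it first appears at size three.

- One explicit algorithm of size three takes a team to an approximate equilibrium of every common payoff game in polynomial time (Theorem 2).
- In a certain unimodal game, the ODE of every absolutely expedient team of size one or two takes exponential time (Theorem 3).
- The parallel $L_{R-I}$ algorithm is nearly as slow in that game, with probability at least $1/3$, for every module size and every learning parameter (Theorem 4).
- For two actions, size three can imitate the ODE of an absolutely expedient module of any size, away from the boundary and up to a change of time scale (Theorem 1).

Theorems 2 and 4 count actual iterations. Theorem 3 concerns the limit in which the update rule is fixed and the learning parameter tends to zero.

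Exponential lower bounds are known for softmax policy gradient in Markov decision problems [6], and for fictitious play [7] and regularized-leader algorithms [8] in potential games. They rest on a chain of delays, each proportional to the time already elapsed. That mechanism is borrowed here, and the size-one case of Theorem 3 is close to [8]. Polynomial bounds are known for projected gradient methods [9] and entropy-regularized methods [10]. Neither is absolutely expedient when driven by sampled payoffs, since projection biases a noisy update at the boundary and regularization changes the objective. Pairwise comparison dynamics [11] do improve the payoff, but they require exact expected payoffs. The new point is that three plays suffice to escape the lower bounds without giving up absolute expediency, and that two do not. The construction uses a rapidly oscillating coefficient. The pinning and harmonic averaging which such coefficients produce are known from the study of wiggly energies [12], [13].

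Section II presents the algorithm, and Section III the general procedure for two actions. Common payoff games are treated in Section IV and a switching environment in Section V.

## II. Algorithm for a Module of Three LA

A module has $r\ge2$ actions and an action probability vector $p(k)$. At instant $k$, member $s$ draws an action $\alpha^s$ from $p(k)$ and receives a payoff $\beta^s\in\{0,1\}$. Action $j$ is rewarded with probability $d_j$. Given the past, the $n$ plays are independent. The list of the $n$ pairs $(\alpha^s,\beta^s)$ is denoted by $Y(k)$.

A *scheme of size $n$* is a function $H(p,Y)$ such that $p+H(p,Y)$ is always a probability vector and $H(\cdot,Y)$ is locally Lipschitz in the interior of the simplex. With learning parameter $\lambda\in(0,1]$, the algorithm is

$$p(k+1)=p(k)+\lambda H(p(k),Y(k)). \tag{1}$$

Its *drift* is $F(p,d)\triangleq E[H(p,Y)]$, and its associated ODE is $\dot p=F(p,d)$, with time $t=k\lambda$. Since $H_j\ge-p_j$, solutions starting in the interior stay there. The scheme is *absolutely expedient* if

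$$d\cdot F(p,d)\ge0\qquad\text{for all } p \text{ and all } d\in[0,1]^r. \tag{2}$$

The classical definition also asks for strict inequality when $p$ is interior and the $d_j$ are not all equal. The proposed algorithm meets this stronger requirement, while the lower bounds need only (2).

*Remark 1:* The law of one play is affine in $d$. Hence $F$ is a polynomial in $d$ of degree at most $n$. Averaging several copies of a scheme, as in [1], does not change its drift.

When there are two actions they are labeled $0$ and $1$. The probability of action $1$ is then written $x$, its drift is written $F(x,d)$, and $\Delta\triangleq d_1-d_0$. Positive and negative parts are denoted by $\Delta^+$ and $\Delta^-$.

### A. Modules of Size One and Two

The following lemma shows that a small module needs about as long to unlearn a preference as it spent acquiring it.

*Lemma 1:* Consider an absolutely expedient two-action scheme of size at most two. Let $d(t)\in[1/4,3/4]^2$ be piecewise continuous, and let $\dot x=F(x,d(t))$ with $0<x(0)<1$. If $x(t)>x(0)$, then

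$$3\int_0^t\Delta^+(s)\,ds>\int_0^t\Delta^-(s)\,ds. \tag{3}$$

*Proof:* By (2), $\Delta F\ge0$, so $F$ vanishes when $d_0=d_1$. By Remark 1, $F=\Delta\,G(x,d)$, where $G$ is affine in $d$ and nonnegative on $[0,1]^2$. Let $g(x)$ be the value of $G$ at the center of the square. It equals $[F(x,(0,1))-F(x,(1,0))]/2$ and is thus continuous on $(0,1)$.

Each $d\in[1/4,3/4]^2$ is midway between the center and a point of $[0,1]^2$, so $G(x,d)\ge g(x)/2$. The same holds at the reflection of $d$ in the center, and the two values sum to $2g(x)$. Therefore

$$\tfrac12g(x)\le G(x,d)\le\tfrac32g(x).$$

Zeros of $g$ are rest points, so by uniqueness a nonconstant solution never meets one. Hence

$$0<\int_{x(0)}^{x(t)}\frac{d\xi}{g(\xi)}=\int_0^t\Delta\,\frac Gg\,ds\le\int_0^t\left(\tfrac32\Delta^+-\tfrac12\Delta^-\right)ds.\qquad\square$$

At size three the factor $G$ can be quadratic. A nonnegative quadratic can vanish inside the square without vanishing identically, and the place where it vanishes can depend on the state. The algorithm below uses this freedom.

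### B. The Algorithm

The following quantities are computed from $p$:

$$v_j\triangleq\frac{(p_j-\frac1{2r})^+}{\sum_l(p_l-\frac1{2r})^+},\qquad c_j\triangleq\cos^2\!\left(p_j^{-6}\right),$$

with $c_j=0$ if $p_j=0$. The probability vector $v$ is a reference strategy which ignores rare actions. Its denominator is at least $1/2$. Consequently $v_j\le2p_j$, and $p\mapsto v$ is 4-Lipschitz in the $\ell_1$ norm. For $s=1,2,3$ let

$$X_j^{(s)}\triangleq\beta^s\left(I\{\alpha^s=j\}-p_j\frac{v_{\alpha^s}}{p_{\alpha^s}}\right),$$

$$W_j\triangleq X_j^{(1)}\left[\left(X_j^{(2)}+p_jc_j\right)\left(X_j^{(3)}+p_jc_j\right)+p_j^6\right].$$

The proposed scheme is

$$H_j\triangleq\frac1{40}\left(W_j-v_j\sum_lW_l\right). \tag{4}$$

It has no tuning constant other than $\lambda$. Let $u_j\triangleq d_j-v\cdot d\in[-1,1]$ be the advantage of action $j$ over the reference strategy, and let $e_j$ be the $j$th unit vector.

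*Proposition 1:* Equation (4) defines a scheme of size three with $\|H\|_1\le1$. Its drift satisfies

$$F=\frac1{40}\sum_jp_j^3u_j\left[(u_j+c_j)^2+p_j^4\right](e_j-v), \tag{5}$$

$$d\cdot F=\frac1{40}\sum_jp_j^3u_j^2\left[(u_j+c_j)^2+p_j^4\right]. \tag{6}$$

In particular, it is absolutely expedient in the strict sense.

*Proof:* Each $X_j^{(s)}$ lies in $[-2p_j,1]$, so the square bracket in $W_j$ lies in $[-4p_j,5]$. Thus $W_j\ge-10p_j$. Also $\sum_j|X_j^{(1)}|\le3$, which gives $\sum_j|W_j|\le15$. It follows that

$$H_j\ge-\frac{10p_j+30p_j}{40}=-p_j,\qquad\sum_jH_j=0,\qquad\|H\|_1\le\frac{30}{40}.$$

The local Lipschitz property is clear. The three plays are independent and $E[X_j^{(s)}]=p_ju_j$, which gives (5) and (6). At an interior $p$, (6) vanishes only if every $u_j$ is zero, that is, only if the $d_j$ are all equal. □

### C. Analysis

A rare action with $u_j>0$ gains probability at a rate of at least $p_j^3u_j^3/40$. A rare action with $u_j<0$ behaves differently. In each period of $c_j$ it meets a point at which $c_j=-u_j$, and there its drift almost vanishes. These points act as one-way gates which slow down the loss of an action and do not obstruct its recovery.

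The next lemma shows that the gates work in a changing environment, and in spite of the noise. The vector $d(k)$ may depend on the past. Given $L\ge1$, instant $k$ is called a *switch* if $\|d(k)-d(k-1)\|_\infty>L\lambda$.

*Lemma 2:* Let $T\ge r^4$, $\gamma\triangleq(1000LT)^{-1/4}$, $\lambda\le\gamma^9/(48L)$ and $K\triangleq\lfloor T/\lambda\rfloor$. Suppose that scheme (4) starts from the uniform vector and that there are at most $T$ switches. Then, with probability at least

$$1-2r\exp\left(-\frac{\gamma^{18}}{10368\,T\lambda}\right), \tag{7}$$

$p_j(k)\ge\gamma$ for all $j$ and all $k\le K$.

*Proof:* Write

$$p_j(k)=p_j(0)+\lambda\sum_{l<k}F_j(p(l),d(l))+\xi_j(k).$$

The martingale $\xi_j$ has increments bounded by $2\lambda$. By the maximal form of Azuma's inequality, the event

$$|\xi_j(k)|\le\gamma^9/36\qquad\text{for all } j \text{ and all } k\le K \tag{8}$$

has probability at least (7). The rest of the argument is pathwise on this event. Fix $j$. Since $\gamma\le1/(5r)$, $p_j(0)>2\gamma$, and $v_j=0$ whenever $p_j\le2\gamma$.

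Cut the instants $0,\dots,K-1$ into windows of length at most $\ell\triangleq\lfloor\gamma^2/(48L\lambda)\rfloor$, starting a new window at each switch. As $\ell\ge\gamma^2/(96L\lambda)$, the number of windows needed is at most

$$K/\ell+1+T\le98LT/\gamma^2. \tag{9}$$

Inside a window, $u_j$ changes by at most $2L\lambda+4\lambda$ per instant, and hence by at most $\gamma^2$ in all. Define the phase

$$\Theta(k)\triangleq\max\{p_j(k)^{-6},(2\gamma)^{-6}\}.$$

*Claim:* If a window starts at $k_0$ and $\Theta(k_0)\le\gamma^{-6}-5$, then $\Theta\le\Theta(k_0)+5$ after every update in that window.

To prove the claim, choose $\theta\in[\Theta(k_0),\Theta(k_0)+\pi)$ with $\cos^2\theta=u_j(k_0)^-$. The gate is the interval

$$[y,y']\triangleq\left[(\theta+\gamma^2)^{-1/6},\ \theta^{-1/6}\right]\subset[\gamma,2\gamma].$$

It satisfies $y'\le p_j(k_0)$. By the mean value theorem, $y'-y\ge\gamma^2\cdot\gamma^7/6=\gamma^9/6$.

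Suppose that $p_j(k)$ is in the gate at an instant $k$ of the window. Then $v_j=0$ and $|c_j-u_j(k_0)^-|\le\gamma^2$. If $u_j(k)\ge0$, (5) gives $F_j\ge0$. If $u_j(k)<0$, then $|u_j(k)+u_j(k_0)^-|\le\gamma^2$, whichever sign $u_j(k_0)$ has, and so $|u_j(k)+c_j|\le2\gamma^2$. In both cases

$$F_j\ge-\tfrac1{40}(2\gamma)^3\left(4\gamma^4+16\gamma^4\right)=-4\gamma^7.$$

Now suppose that an update in the window takes $p_j$ below $y$. Let $k_2>k_0$ be the first instant with $p_j(k_2)<y$, and let $k_1\in[k_0,k_2)$ be the last earlier instant with $p_j(k_1)\ge y'$. Strictly between $k_1$ and $k_2$, $p_j$ is in the gate. Bounding the first step by $\lambda$ and using (8),

$$p_j(k_1)-p_j(k_2)\le\lambda+4\gamma^7\ell\lambda+\frac{2\gamma^9}{36}\le\gamma^9\left(\frac1{48}+\frac1{12}+\frac1{18}\right)<\frac{\gamma^9}6.$$

This is less than the width of the gate, a contradiction. Hence $\Theta\le\theta+\gamma^2\le\Theta(k_0)+5$, and the claim holds.

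Initially $\Theta=\gamma^{-6}/64$. By (9), increases of 5 per window add up to at most $490LT/\gamma^2=0.49\gamma^{-6}$. By induction over the windows, $\Theta\le0.51\gamma^{-6}\le\gamma^{-6}-5$ throughout, so $p_j\ge\gamma$. □

*Remark 2:* The floor $\gamma$ is of order $T^{-1/4}$, and a useful action at the floor has a drift of order $\gamma^3=T^{-3/4}$. Unlearning thus takes a vanishing fraction of the time spent learning, in contrast with Lemma 1.

### D. Some Implementation Issues

The fuser of [1] supplies the total payoff of each action. These totals also suffice here. Indeed, (4) may be averaged over the six orderings of the plays without affecting Proposition 1 or its consequences. The result is a symmetric function of the three vectors $\beta^se_{\alpha^s}$. Each is zero or a unit vector, so their sum determines them up to order.

In effect, the fine position of $p_j$ holds an estimate of $u_j$. Schemes of size one or two may oscillate just as rapidly, but Lemma 1 shows that their drift cannot profit from it in this way. The oscillation does force very small steps, and the polynomials obtained below have high degree. Scheme (4) is meant to establish what is possible and has not been tuned for use.

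## III. General Procedure

For two actions, the gates can be arranged to produce any prescribed response. Let $f(x,d)$ be a Lipschitz function on $[0,1]\times[0,1]^2$ with $\Delta f\ge0$. Away from $x=0$ and $x=1$, this covers the drift of an absolutely expedient module of any size. It also covers dynamics which are not polynomial in $d$ and so are not the drift of any module.

*Theorem 1:* Let $f$ be as above, and let $\gamma\in(0,1/2)$, $\eta>0$ and $L<\infty$. There are an absolutely expedient two-action scheme of size three and a constant $\kappa>0$ with the following property. For every $L$-Lipschitz path $d(t)\in[0,1]^2$, each solution of the associated ODE satisfies

$$\left|x(t)-x(0)-\kappa\int_0^tf(x(s),d(s))\,ds\right|\le\eta(1+\kappa t) \tag{10}$$

for as long as it remains in $[\gamma,1-\gamma]$.

*Proof:* 1) The function $f$ vanishes when $\Delta=0$, so $|f|\le C_f|\Delta|$ for some constant $C_f$. For $b>0$, the function $h_0\triangleq(\Delta f+b^2)/(\Delta^2+b^2)$ is continuous and positive, and $|\Delta h_0-f|\le(1+C_f)b/2$. Let $Q\triangleq[-1,2]^2$. Taking $b$ small, and then extending and smoothing $h_0$, gives a smooth positive $h$ on $[0,1]\times Q$ such that $|\Delta h-f|\le\eta/3$ for $d\in[0,1]^2$.

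2) As $\sigma\to0$, uniformly in $x\in[0,1]$ and $d\in[0,1]^2$,

$$\int_Q\frac{dz}{h(x,z)(|d-z|^2+\sigma^2)}=\frac{2\pi\ln(1/\sigma)}{h(x,d)}+O(1). \tag{11}$$

This holds because $Q$ contains the unit disc about $d$, $1/h$ is Lipschitz, and $|d-z|^{-1}$ is integrable over $Q$. For a Lipschitz curve $z(\theta)$ in $Q$ of period one, put

$$G(\theta,x,d)\triangleq h(x,z(\theta))\left(|d-z(\theta)|^2+\sigma^2\right),\qquad Z(x,d)\triangleq\int_0^1\frac{d\theta}{G(\theta,x,d)}.$$

There are such curves whose occupation measures converge weakly to the uniform law on $Q$; a pair of triangular waves with a large integer frequency ratio will do. For fixed $\sigma$, the integrands in (11) are uniformly bounded and equicontinuous. Choosing first $\sigma$ and then the curve therefore ensures

$$|B/Z-h|\le\eta/3,\qquad B\triangleq(2\pi/9)\ln(1/\sigma).$$

3) Let $\chi(x)\triangleq\min\{1,x/\gamma,(1-x)/\gamma\}^4$. For $\kappa_0,\omega>0$ consider

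$$F(x,d)\triangleq\kappa_0\,\chi(x)\,\Delta\,G(\omega x,x,d).$$

This satisfies (2) and is cubic in $d$. In each monomial, replace the $s$th factor $d_j$ by $\beta^sI\{\alpha^s=j\}/p_j$. The resulting function $H$ has mean $F$. It satisfies $|H|\le\min\{x,1-x\}$ once $\kappa_0$ is small enough, independently of $\omega$. With $H=0$ at $x\in\{0,1\}$, it is a scheme of size three. Set $\kappa\triangleq\kappa_0/B$.

4) The function

$$\phi(\theta,x,d)\triangleq\int_0^\theta\left(\frac1{Z(x,d)\,G(\theta',x,d)}-1\right)d\theta'$$

is continuously differentiable, periodic in $\theta$, and independent of $\omega$. Let $y\triangleq x+\phi(\omega x,x,d)/\omega$. While $x\in[\gamma,1-\gamma]$, $\chi(x)=1$. Since $|\dot x|\le1$, for almost all such $t$,

$$\dot y=\frac{\dot x}{ZG}+O\!\left(\frac{1+L}\omega\right)=\kappa\,\Delta\frac BZ+O\!\left(\frac{1+L}\omega\right).$$

By steps 1 and 2, $|\Delta B/Z-f|\le2\eta/3$. For large $\omega$, the last term is at most $\kappa\eta/3$ and $|y-x|\le\eta/2$. Integration gives (10). □

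*Remark 3:* In a game among $N$ two-action players, each player's payoff vector is $N$-Lipschitz in time along the ODE. By (10) and Gronwall's inequality, modules of three can thus follow any interior solution of $\dot x_i=f(x_i,d_i)$ over a bounded interval, to any accuracy, on the time scale $\kappa t$. An example is the pairwise comparison rule $f=(1-x)\Delta^+-x\Delta^-$, which converges to the equilibria of two-player zero-sum games [11].

## IV. Common Payoff Games

There are now $N\ge1$ players, each a module with at most $r$ actions. As in [1], the $s$th members of all the modules play the game together. When their joint action is $a$, they receive a common binary payoff with mean $D(a)$. Each module sees only its own actions and the payoffs, and starts from the uniform vector.

Let $M(p)$ be the expected payoff at the joint state $p=(p_1,\dots,p_N)$. Let $d_{ij}$ be the expected payoff when player $i$ uses action $j$ and the others follow $p$. At each instant, player $i$ faces the environment $d_i=(d_{ij})_j$. The state is an *$\varepsilon$-equilibrium* if

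$$\max_jd_{ij}-p_i\cdot d_i\le\varepsilon\qquad\text{for every } i.$$

### A. Modules of Size Three

The result allows the payoff function itself to be replaced from time to time. Equilibrium then refers to the game in force.

*Theorem 2:* There are absolute constants $c,C>0$ such that the following holds. Let $T\ge r^4$, $\delta\in(0,1)$ and

$$\lambda\le\frac{c}{(NT)^6\ln(2/\delta)}.$$

Let every player use scheme (4) in a common payoff game whose payoff function is replaced at most $S\le T$ times. Then, with probability at least $1-\delta$, for every $\varepsilon\in(0,1)$, the number of instants $k<\lfloor T/\lambda\rfloor$ at which the state is not an $\varepsilon$-equilibrium is at most

$$\frac{C(1+S)}\lambda\left[\frac{(NT)^{3/4}}{\varepsilon^4}+\left(\frac r\varepsilon\right)^7\right]. \tag{12}$$

*Proof:* Each $p_i$ moves by at most $\lambda$ in $\ell_1$ norm per instant. By multilinearity, each $d_{ij}$ moves by at most $N\lambda$, except when the game is replaced. For small $c$, Lemma 2 applies to every player with $L=N$ and $\gamma=(1000NT)^{-1/4}$. Moreover,

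$$\frac{\gamma^{18}}{T\lambda}\ge\frac{N^{3/2}T^{1/2}\ln(2/\delta)}{1000^{9/2}\,c}\ge\frac{Nr\ln(2/\delta)}{1000^{9/2}\,c}.$$

By (7) and a union bound, if $c$ is small, all action probabilities stay at least $\gamma$ up to $K=\lfloor T/\lambda\rfloor$ with probability at least $1-\delta/2$.

Let $M_k$ be the expected payoff function in force at instant $k$. Changing the players' vectors one at a time gives

$$M_k(p(k+1))-M_k(p(k))\ge\lambda\sum_id_i\cdot H_i-N^2\lambda^2.$$

Summed over $k<K$, the left side telescopes between replacements and is at most $1+S$. The martingale with increments $\lambda\sum_id_i\cdot(H_i-F_i)$ moves by at most $2N\lambda$ per instant. By Azuma's inequality, its final value is below $-1/2$ with probability at most $\exp(-1/(32N^2T\lambda))\le\delta/2$. Also $N^2\lambda T\le1/2$. Thus, with probability at least $1-\delta$, the floor $\gamma$ holds together with

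$$\lambda\sum_{k<K}\sum_id_i\cdot F_i\le2+S. \tag{13}$$

Every term in (13) is nonnegative. Suppose that the state at some instant is not an $\varepsilon$-equilibrium. Then some player, whose index is omitted, has

$$\max_ju_j-\sum_jp_ju_j>\varepsilon.$$

There are two cases.

- Some $u_j$ exceeds $\varepsilon/2$. Since $c_j\ge0$, (6) gives $d\cdot F\ge\gamma^3(\varepsilon/2)^4/40$.
- Otherwise $-\sum_jp_ju_j>\varepsilon/2$, so $p_j|u_j|>\varepsilon/(2r)$ for some $j$. Then (6) gives $d\cdot F\ge p_j^7u_j^2/40\ge(\varepsilon/2r)^7/40$.

Dividing (13) by the smaller of these two bounds gives (12). □

*Corollary 1:* Consider a fixed game, and let $T=C'(N^3\varepsilon^{-16}+(r/\varepsilon)^7)$ for a sufficiently large absolute constant $C'$. Let $\lambda$ be as in Theorem 2. With probability at least $1-\delta$, the state is an $\varepsilon$-equilibrium at more than half of the first $\lfloor T/\lambda\rfloor$ instants. For the largest permitted $\lambda$, this number of instants is polynomial in $N$, $r$, $1/\varepsilon$ and $\ln(2/\delta)$.

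### B. A Unimodal Game

The lower bounds use the leading-ones function [15], with a charge for each one. Every player has the actions $0$ and $1$, and

$$D(a)\triangleq\frac12+\frac1{2N}\left(\sum_{l=1}^Na_1a_2\cdots a_l-\frac12\sum_{i=1}^Na_i\right). \tag{14}$$

All values lie in $[1/4,3/4]$, and the maximum $3/4$ is attained at $(1,\dots,1)$. With $x_i$ the probability that player $i$ uses action $1$, that player's payoff difference is

$$\Delta_i=\frac{R_i-\frac12}{2N},\qquad R_i\triangleq x_1\cdots x_{i-1}\left(1+x_{i+1}+x_{i+1}x_{i+2}+\cdots+x_{i+1}\cdots x_N\right). \tag{15}$$

Let $\Lambda\triangleq\sum_lx_1\cdots x_l$.

*Proposition 2:* The only equilibrium of (14) is $(1,\dots,1)$. If $\varepsilon\le1/(80N^2)$, every $\varepsilon$-equilibrium has $M\ge0.7$. Every state with $M\ge0.7$ has $\Lambda\ge0.8N$.

*Proof:* At such an $\varepsilon$-equilibrium, $1-x_i\le8N\varepsilon$ for every $i$, by induction. Indeed, if this holds for the players before $i$, then $R_i\ge0.9$ and so $\Delta_i\ge1/(8N)$, while $(1-x_i)\Delta_i\le\varepsilon$. Taking $\varepsilon=0$ proves uniqueness. In general, $(1,\dots,1)$ is played with probability at least $0.9$, so $M\ge0.9\cdot\frac34+0.1\cdot\frac14=0.7$. Finally, $\sum_ix_i\ge\Lambda$ gives $M\le\frac12+\Lambda/(4N)$. □

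Let $\tau$ be the first instant at which $M\ge0.7$. By Corollary 1, scheme (4) with a suitable $\lambda$ has $\tau$ polynomial in $N$, with high probability.

*1) Modules of Size One and Two:* The standard ODE approximation is used in the following form [14], [1, Theorem 2]. Suppose that the updates are bounded and that the mean field is Lipschitz near the ODE solution on $[0,T]$. Then, as $\lambda\to0$, the largest distance between $p(k)$ and that solution at time $k\lambda\le T$ tends to zero in probability.

*Theorem 3:* Let $N\ge21$. In game (14), let each player use any absolutely expedient scheme of size at most two, or an average of copies of such a scheme. The schemes may depend on the player and on $N$, but not on $\lambda$. Then the associated ODE has $M<0.7$ up to time

$$T^*\triangleq\frac16\left(\frac{31}{30}\right)^{\lfloor N/10\rfloor},$$

and $\Pr\{\tau\ge T^*/\lambda\}\to1$ as $\lambda\to0$.

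*Proof:* Along the ODE, let $T_j\le\infty$ be the first time at which some player $i\ge j$ has $x_i\ge2/3$. These times are nondecreasing in $j$. Since $x_i(0)=1/2$ and $|\dot x_i|\le1$, $T_1\ge1/6$. By (15),

$$R_i\le3(2/3)^{i-j}\qquad\text{for } i\ge j,\ t\le T_j.$$

Suppose that $T_{j+7}$ is finite, and let $i\ge j+7$ be a player who reaches $2/3$ at that time. On $[0,T_j]$, $R_i\le1/4$, so $\Delta_i\le-1/(8N)$. On $[T_j,T_{j+7}]$, $R_i\le3$, so $\Delta_i\le5/(4N)$. Lemma 1 gives

$$3\cdot\frac5{4N}\,(T_{j+7}-T_j)>\frac{T_j}{8N}.$$

Thus $T_{j+7}\ge(31/30)T_j$, which also holds when $T_{j+7}$ is infinite.

For $j=1+7\lfloor N/10\rfloor$, it follows that $T_j\ge T^*$. Up to $T_j$,

$$\Lambda\le(j-1)+2\le0.7N+2<0.8N.$$

Hence $M<0.7$ on $[0,T^*]$ by Proposition 2. The last assertion follows from the ODE approximation. □

Call the size $n$ *fast* if there are a polynomial $P=P(N,r,1/\varepsilon)$ and absolutely expedient schemes of size $n$ with the following property. In every common payoff game, and for every $\lambda\le1/P$, an $\varepsilon$-equilibrium is reached within $P/\lambda$ instants with probability at least $3/4$. The schemes may depend on the player and on $N$, $r$ and $\varepsilon$, but not on $\lambda$ or on the payoff function. The main result can now be stated.

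*Corollary 2:* The size $n$ is fast if and only if $n\ge3$.

*Proof:* For $n\ge3$, use three of the members and apply Corollary 1. For $n\le2$, take $\varepsilon=1/(80N^2)$. For large $N$, $T^*$ exceeds $P(N,2,80N^2)$. Proposition 2 and Theorem 3 then contradict the definition for small $\lambda$. □

*Remark 4:* Theorem 3 fixes the schemes before letting $\lambda$ tend to zero. It does not exclude that a scheme of size one or two, run at a particular $\lambda$ for order $\lambda^{-2}$ instants, could use its noise to do what its drift cannot. For the parallel $L_{R-I}$ algorithm this possibility is excluded next.

*2) Parallel $L_{R-I}$ Algorithm:* For every module size, the parallel $L_{R-I}$ algorithm [1, (19)] has drift $x(1-x)\Delta$. It is the case $\rho=1$ of the following theorem.

*Theorem 4:* In game (14), let each player $i$ use a scheme, of any size, whose drift is $x(1-x)\Delta\,G_i(x,d)$, with $1/\rho\le G_i\le\rho$ on $[0,1]\times[1/4,3/4]^2$. There are absolute constants $c_0>0$ and $N_0$ such that, for all $N\ge N_0$ and all $\lambda\in(0,1]$,

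$$\Pr\left\{\tau\ge\exp\left(\frac{c_0N}{\rho^2\ln^2N}\right)\right\}\ge\frac13.$$

*Proof:* Let

$$U_i(k)\triangleq\sum_{l<k}(1-x_i(l))\,\Delta_i(l)\,G_i(x_i(l),d_i(l)).$$

Since $1+y\le e^y$, the process $x_i(k)e^{-\lambda U_i(k)}$ is a nonnegative supermartingale starting at $1/2$. Call player $i$ a *laggard* if this process always stays below $0.9$. By the maximal inequality, a player fails to be a laggard with probability at most $5/9$. A laggard can have $x_i(k)\ge0.9$ only if $U_i(k)>0$.

Let $m\triangleq\lceil100\ln(4N)\rceil+10$, so that $0.9^{m/10-1}\le1/(4N)$. Form $B\triangleq\lfloor N/(2m)\rfloor$ consecutive blocks of $m$ players among the first $N/2$. Call a block *slow* if it contains at least $m/10$ laggards. By Markov's inequality, a block fails to be slow with probability at most $50/81$. A second application shows that fewer than $B/20$ blocks are slow with probability at most $(50/81)(20/19)<2/3$. The rest of the argument is pathwise on the complementary event.

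For a slow block $I$, let $k_I\in[1,\infty]$ be the first instant at which a laggard of $I$ has $x_i\ge0.9$. For $k<k_I$, (15) and the choice of $m$ give three facts.

- Each player after $I$ has $R_i\le1/4$, so $\Delta_i\le-1/(8N)$.
- Each player in $I$ has $R_i\le m+1/4$, so $\Delta_i\le m/(2N)$.
- $\Lambda\le N/2+1/4<0.8N$. Hence $\tau\ge k_I$.

Let $J$ be the next slow block after $I$, and suppose that $k_J$ is finite. Some laggard $i\in J$ then has $U_i(k_J)>0$. The terms of this sum with $l<\min\{k_I,k_J\}$ are at most $-1/(80N\rho)$, since $1-x_i>0.1$ there. The other terms are at most $\rho m/(2N)$. Therefore $k_J>k_I$ and

$$k_J\ge\left(1+\frac1{40m\rho^2}\right)k_I.$$

The last inequality also holds when $k_J$ is infinite. Applying it along the slow blocks gives

$$\tau\ge\left(1+\frac1{40m\rho^2}\right)^{B/20-1},$$

which is the stated bound for large $N$. □

Thus, in game (14), scheme (4) needs only polynomially many plays in all. The parallel $L_{R-I}$ algorithm needs nearly exponentially many instants in expectation, however many plays it makes at each of them.

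## V. Switching Environment Example

The difference between the sizes is already visible for one player with two actions. Let $T\ge16$. Let $(d_0,d_1)=(3/4,1/4)$ until time $3T/4$, and let the two values be interchanged from then until time $T$.

For an absolutely expedient scheme of size one or two, inequality (3) fails at every $t\le T$. By Lemma 1, its ODE gives the better action a probability of at most $1/2$ during the whole last quarter of the run.

For scheme (4), apply Theorem 2 with $N=S=1$ and $\varepsilon=0.05$. For $\lambda$ as in that theorem, with probability at least $1-\delta$, the better action has probability at least $0.9$ at all but a fraction $O(T^{-1/4})$ of the instants. The scheme uses no reset and no penalty term, and is not told of the switch.

## VI. Conclusion

Modules were shown to offer more than a reduction of noise. Among absolutely expedient schemes which store only their action probabilities, size three gives polynomial speed in all common payoff games, whereas sizes one and two are exponentially slow in the small-step limit. The parallel $L_{R-I}$ algorithm was shown to need nearly exponential expected time in a unimodal game, for every module size and learning parameter. For two actions, three automata were shown to imitate any Lipschitz payoff-improving dynamics away from the boundary, up to a change of time scale. The best exponents for size three, the extension of Theorem 1 to more than two actions, and the power of noise-driven schemes of size one or two remain to be determined.
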